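# A Short Proof of the Converse and Achievability Bounds on Error of Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal V_M(\Delta_2)$ be the optimal mean squared error of $M$-dimensional additive noise that gives $(\epsilon,\delta)$-differential privacy at $\ell_2$ sensitivity $\Delta_2$. Anonymous (2027) proved that

$$\mathcal V_M(\Delta_2)=\Delta_2^2\Big(Mv_0-C(\epsilon,\delta)+\frac{J(\epsilon,\delta)}{M}+\mathcal O(M^{-2})\Big)$$

with explicit constants, under a tangent condition and a shape condition, and that a closed-form generalized gamma noise attains this value. That proof expands the converse and the achievability bound separately and then matches their coefficients. We give a shorter, self-contained proof in which both bounds follow from one two-sided inequality. The implicit function theorem supplies a test whose hockey-stick mass on a sphere is an affine function of the squared radius plus a nonnegative sixth-order remainder. The sign of the remainder gives the converse, and its size gives achievability. The constants are computed once, by applying the test to Gaussian noise. The argument also shows that the expansion holds without the shape condition, a case that was left open.

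## 1 Introduction

Gaussian noise is the usual choice for privatizing a vector query, and the least variance it needs is known exactly (Balle & Wang, 2018). Other spherically symmetric noises can do better in finite dimension (Joseph et al., 2025), although for small $\delta$ the relative gain vanishes as the dimension grows (Wei et al., 2026). The size of the gain is governed by the problem

$$\inf_P\ \mathbb E_{Z\sim P}\|Z\|_2^2\quad\text{subject to}\quad D_\epsilon(P\|P_h)\le\delta\ \text{ for all }\|h\|_2\le\Delta_2, \tag{1}$$

where $P$ ranges over distributions on $\mathbb R^M$, $P_h$ is the law of $Z+h$, and $D_\epsilon$ is the hockey-stick divergence.

**Definition 1 (Optimal MSE).** The value of (1) is denoted by $\mathcal V_M(\Delta_2)$.

Put $A_M(\Delta_2)=\Delta_2^2(Mv_0-C+J/M)$, where $v_0$ is the calibrated Gaussian variance at unit sensitivity and $C,J$ are given in (5). Anonymous (2027) showed that $A_M(\Delta_2)$ approximates $\mathcal V_M(\Delta_2)$ within $\mathcal O(\Delta_2^2M^{-2})$. Their converse uses a second-order normal approximation on the sphere. Their achievability bound uses a second-order expansion of a generalized gamma privacy profile. A final algebraic identity shows that the two calculations agree. This suggests two questions. **Q1:** Is there one argument that gives both bounds? **Q2:** Does the expansion need their condition on the noise shape?

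For **Q1**, we construct a test whose hockey-stick mass $h_Y(x)$ on the sphere of squared radius $Mv_0(1+x)$ satisfies

$$\ell(x)\le h_Y(x)\le \ell(x)+\mathcal O(x^6)\qquad(x\ge-1)$$

for a decreasing affine function $\ell$. Averaging over the radius gives both results.

- The **converse** (Theorem 1) follows from the left inequality.
- The **achievability** bound (Theorem 2) follows from the right inequality. The generalized gamma noise has $x$ of order $M^{-1/2}$, and the test is nearly optimal against it.

For **Q2**, the answer is no. The achievability proof uses the shape of the noise only through monotonicity and two derivatives at one point, and these requirements can always be met (Theorem 3).

## 2 Preliminaries

Fix $\epsilon>0$ and $0<\delta<1$. Rescaling gives $\mathcal V_M(\Delta_2)=\Delta_2^2\mathcal V_M(1)$, so all proofs take $\Delta_2=1$. For $M\ge2$ we use the small parameter

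$$\eta=\frac2{M-1}.$$

Implied constants depend only on $(\epsilon,\delta)$ and, when a parameter $\beta$ is present, on a bound for $|\beta|$.

### 2.1 Differential privacy

The hockey-stick divergence is $D_\epsilon(P\|Q)=\sup_S\{P(S)-e^\epsilon Q(S)\}$. Noise that satisfies the constraint in (1) is called *feasible*. With $\Phi$ and $\phi$ the standard normal distribution function and density, the divergence of $\mathcal N(0,v\mathbf I_M)$ at a unit shift is

$$g(v)=\Phi\Big(\frac1{2\sqrt v}-\epsilon\sqrt v\Big)-e^\epsilon\,\Phi\Big(-\frac1{2\sqrt v}-\epsilon\sqrt v\Big).$$

For the shift $e_1$ it is attained by the event $\{z_1\le\frac12-\epsilon v\}$ (Balle & Wang, 2018). The function $g$ decreases from 1 to 0 and has one inflection point $v_c$ (Appendix A). Define $v_0$ by $g(v_0)=\delta$, and set

$$a=\epsilon^2v_0,\qquad\lambda=-v_0g'(v_0)>0.$$

### 2.2 Spherical noise

For $z\in\mathbb R^M$, define the relative energies

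$$X=\frac{\|z\|_2^2}{Mv_0}-1,\qquad u=\frac{z_2^2+\dots+z_M^2}{(M-1)v_0}-1.$$

We use the same letters for their values at a random vector $Z$, so that $\mathbb E\|Z\|_2^2=Mv_0(1+\mathbb EX)$.

Our tests are Gaussian tests in which the variance is estimated from $u$. For a continuous function $Y$, let

$$S_Y=\Big\{z:z_1\le\tfrac12-\epsilon v_0\big(1+Y(u)\big)\Big\},\qquad H_Z(Y)=\Pr(Z\in S_Y)-e^\epsilon\Pr(Z+e_1\in S_Y).$$

Write $h_Y(x)$ for $H_Z(Y)$ when $Z$ is uniform on the sphere $\{X=x\}$.

For spherically symmetric $Z$ we have

$$Z_1=t\sqrt{v_0(1+X)},\qquad u=X+\tfrac\eta2(1+X)(1-t^2), \tag{2}$$

where $t$ is independent of $X$ and is $\sqrt M$ times a coordinate of a uniform unit vector. Its density on $|t|<\sqrt M$ is

$$\frac{\kappa_M}{\sqrt{2\pi}}\Big(1-\frac{t^2}M\Big)^{(M-3)/2},\qquad\kappa_M=\sqrt{\frac2M}\,\frac{\Gamma(M/2)}{\Gamma((M-1)/2)}\to1. \tag{3}$$

Each moment of $t$ is bounded in $M$, and $t$ converges in law to $\mathcal N(0,1)$.

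**Lemma 1 (Haar averaging).** *If $Z$ is spherically symmetric, then $H_Z(Y)=\mathbb E\,h_Y(X)$. If $Z$ is feasible, symmetric or not, then $\mathbb E\,h_Y(X)\le\delta$.*

*Proof.* For the first claim, condition on $X$. For the second, apply the privacy constraint to the event $OS_Y$ and the shift $Oe_1$, and average over a Haar-distributed orthogonal matrix $O$. ∎

**Lemma 2 (Calibration of decreasing densities).** *Let $Z$ have a density $f$ that is a nonincreasing function of $\|z\|_2$. The divergence of $\sigma Z$ at the shift $e_1$ is continuous and nonincreasing in $\sigma>0$. There is a smallest $\sigma$ at which it is at most $\delta$. At that scale it equals $\delta$, and $\sigma Z$ is feasible.*

*Proof.* The sets $\mathcal B_r=\{f>r\}$ are concentric balls, and the layer-cake formula gives

$$D_\epsilon(P\|P_h)=\int_0^\infty\operatorname{vol}\big(\mathcal B_r\setminus(\mathcal B_{e^{-\epsilon}r}+h)\big)\,dr.$$

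The integrand is a continuous nondecreasing function of $\|h\|_2$, as one sees on each line parallel to $h$. It runs from 0 to $\operatorname{vol}(\mathcal B_r)$, whose integral is 1. Hence the divergence is continuous and nondecreasing in $\|h\|_2$, with limits 0 and 1. Multiplying the noise by $\sigma$ has the same effect as dividing the shift by $\sigma$. ∎

## 3 Converse and achievability bounds

The following assumptions and constants are those of Anonymous (2027). Our formulas for $p_*$ and $J$ are shorter than theirs, and Appendix E checks that the values coincide.

**Assumption 1.** *$v_0>v_c$ and $\delta-v_0g'(v_0)<1$.*

Under this assumption, define $\tau_*>0$, $p_*$, $C$ and $J$ by

$$a\tau_*^2=a+3-\frac1{4v_0},\qquad p_*=2\tau_*-\frac{10}3+\frac{2a\tau_*(\tau_*-1)}3+\frac4{3\tau_*^2}+\frac2{a\tau_*^2}, \tag{4}$$

$$C=\frac{av_0}2(2-\tau_*)^2,\qquad J=C\Big[\frac{a(1+\tau_*^2)}6+\frac{11}{12}-\frac4{\tau_*}+\frac7{3\tau_*^2}+\frac2{a\tau_*^2}\Big]-\frac{av_0}2(p_*+2-2\tau_*)^2. \tag{5}$$

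We abbreviate $m=\tau_*/2$ and $k=1-m$.

**Assumption 2.** *$p_*\ge\tau_*$.*

Both bounds rest on the next two lemmas, proved in Appendices B and C.

**Lemma 3 (Sixth-order supporting line).** *Under Assumption 1 there is a constant $\gamma$ with the following property. For $\beta$ in any bounded set and all large $M$, there are a smooth function $Y=Y_{M,\beta}$ and an affine function $\ell=\ell_{M,\beta}$ such that*

$$\ell(x)\le h_Y(x)\le\ell(x)+\mathcal O(x^6)\qquad(x\ge-1), \tag{6}$$

$$Y(u)=\beta\eta+ku+\gamma u^2+\mathcal O(\eta|u|+|u|^3)\qquad(|u|\le\tfrac12). \tag{7}$$

*The coefficients of $\ell$ are within $\mathcal O(\eta)$ of those of $\delta-\lambda x$.*

By Lemma 1 and (6), every spherically symmetric $Z$ with $\mathbb EX^6=\mathcal O(\eta^3)$ satisfies

$$H_Z(Y)=\ell(\mathbb EX)+\mathcal O(\eta^3). \tag{8}$$

To this accuracy, the test sees only the MSE of the noise. We may therefore compute $\ell$ from whichever noise is most convenient. Gaussian noise gives the following.

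**Lemma 4 (Crossing point).** *In Lemma 3, $\gamma=-\frac m4(p_*+2-4m)$. There is a constant $\beta_*$ such that the solution $x_M(\beta)$ of $\ell_{M,\beta}(x)=\delta$ satisfies*

$$Mv_0\big(1+x_M(\beta)\big)=A_M(1)-\frac{4av_0(\beta-\beta_*)^2}M+\mathcal O(M^{-2}). \tag{9}$$

### 3.1 Converse bound

**Theorem 1 (Converse bound).** *Under Assumption 1, for all large $M$,*

$$\mathcal V_M(\Delta_2)\ge A_M(\Delta_2)-\mathcal O(\Delta_2^2M^{-2}).$$

*Proof.* Take $\beta=\beta_*$, and let $Z$ be feasible with finite MSE. Lemma 1 and (6) give $\delta\ge\mathbb E\,h_Y(X)\ge\ell(\mathbb EX)$. Since $\ell$ decreases, $\mathbb EX\ge x_M(\beta_*)$. Now apply (9). ∎

### 3.2 The closed-form generalized gamma mechanism

Call a smooth, strictly increasing function $\omega:(0,\infty)\to(0,\infty)$ *admissible* if it depends only on $(\epsilon,\delta)$ and

$$\omega(1+u)=1+mu+\tfrac m4(p_*-2)u^2+\mathcal O(|u|^3)\qquad(u\to0).$$

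By the value of $\gamma$ in Lemma 4, this condition is equivalent to

$$\frac{1+u}{\omega(1+u)}-1=ku+\gamma u^2+\mathcal O(|u|^3). \tag{10}$$

Let $\Psi'(r)=\omega(r)/r$, and for a scale $w>0$ consider the density

$$f_w(z)\propto\exp\Big\{-\frac M2\,\Psi\Big(\frac{\|z\|_2^2}{Mw}\Big)\Big\}. \tag{11}$$

It is integrable because $\omega\le\omega(\frac12)<1$ near zero and $\omega\ge\omega(2)>1$ near infinity. It decreases in $\|z\|_2$ because $\omega>0$. Let $D(w)$ be its divergence at the shift $e_1$, and let $w_M$ be the smallest $w$ with $D(w)\le\delta$, which exists by Lemma 2.

**Definition 2 (CGG mechanism; Anonymous, 2027).** Under Assumptions 1 and 2, put $\rho_*=\tau_*/p_*\in(0,1]$. The closed-form generalized gamma (CGG) mechanism adds noise with density proportional to $\|z\|_2^{(\rho_*-1)M}e^{-(\|z\|_2/\sigma)^{p_*}}$, where $\sigma$ is the smallest scale whose divergence at $\Delta_2e_1$ is at most $\delta$.

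This is the density $f_{w_M}$ for the admissible function $\omega(r)=1-\rho_*+\rho_*r^{p_*/2}$.

The next lemma, proved in Appendix D, says that a test loses only quadratically in its distance from the likelihood-ratio test.

**Lemma 5 (Quadratic loss).** *Let $\omega$ be admissible, and let $Z\sim f_w$ with $|w-v_0|\le\sqrt\eta$ and $M$ large. Then*

$$\mathbb EX=\frac{w-v_0}{v_0}+\mathcal O(\eta),\qquad\mathbb EX^6+\mathbb Eu^6=\mathcal O(\eta^3). \tag{12}$$

*There is a smooth function $Y^*(u,w,\eta)$, defined for $|u|\le\frac12$ and $(w,\eta)$ near $(v_0,0)$, such that $Y^*(u,v_0,0)$ is the left side of (10) and every $Y$ from Lemma 3 satisfies*

$$D(w)=H_Z(Y)+\mathcal O\Big(\eta^3+\mathbb E\big[(Y(u)-Y^*(u,w,\eta))^2;\ |u|\le\tfrac12\big]\Big). \tag{13}$$

### 3.3 Achievability bound

**Theorem 2 (Achievability bound).** *Under Assumptions 1 and 2, the CGG noise is feasible for every $M\ge2$. For all large $M$,*

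$$\mathrm{MSE}^{\rm CGG}_M(\Delta_2)\le A_M(\Delta_2)+\mathcal O(\Delta_2^2M^{-2}).$$

*Proof.* We prove both claims for $f_{w_M}$ with any admissible $\omega$.

**Step 1 (Feasibility).** By Lemma 2, the noise is feasible and $D(w_M)=\delta$.

**Step 2 (A rough bound on the scale).** Take $\beta=0$ and $|w-v_0|\le\sqrt\eta$. Then $Y-Y^*=\mathcal O(|u|+\sqrt\eta)$, so (8), (12) and (13) give

$$D(w)=\delta-\lambda\,\frac{w-v_0}{v_0}+\mathcal O(\eta).$$

For large $M$, the monotone function $D$ therefore crosses $\delta$ inside this range, and $w_M=v_0+\mathcal O(\eta)$.

**Step 3 (Matching the test to the noise).** Now take $w=w_M$ and $\beta=Y^*(0,w_M,\eta)/\eta$. This is bounded in $M$ by Step 2, because $Y^*$ is smooth and $Y^*(0,v_0,0)=0$. Smoothness and (10) also give

$$Y^*(u,w_M,\eta)=\beta\eta+ku+\gamma u^2+\mathcal O(\eta|u|+|u|^3).$$

By (7), $Y-Y^*=\mathcal O(\eta|u|+|u|^3)$, which has mean square $\mathcal O(\eta^3)$ by (12). Hence (8) and (13) yield

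$$\delta=D(w_M)=\ell(\mathbb EX)+\mathcal O(\eta^3).$$

Thus $\mathbb EX=x_M(\beta)+\mathcal O(\eta^3)$. The square in (9) enters with a minus sign, so the MSE is at most $A_M(1)+\mathcal O(M^{-2})$. ∎

Theorems 1 and 2 together give the main result of Anonymous (2027).

**Corollary 1 (Sharp expansion).** *Under Assumptions 1 and 2, there are $K$ and $M_0$, depending only on $(\epsilon,\delta)$, such that for $M\ge M_0$,*

$$A_M(\Delta_2)-\frac{K\Delta_2^2}{M^2}\le\mathcal V_M(\Delta_2)\le\mathrm{MSE}^{\rm CGG}_M(\Delta_2)\le A_M(\Delta_2)+\frac{K\Delta_2^2}{M^2}.$$

### 3.4 Removing Assumption 2

Without Assumption 2, Theorem 4 of Anonymous (2027) places the $1/M$ coefficient between $J$ and $J+\frac12av_0(\tau_*-p_*)_+^2$. The lower endpoint is the correct value.

**Theorem 3 (Sharp expansion without Assumption 2).** *Under Assumption 1 alone, $\mathcal V_M(\Delta_2)=A_M(\Delta_2)+\mathcal O(\Delta_2^2M^{-2})$.*

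*Proof.* The function

$$\omega(r)=\exp\Big\{m\int_0^{r-1}e^{(p_*/2-1-m)y}\,dy\Big\}$$

is positive and strictly increasing, with $\omega(1)=1$, $\omega'(1)=m$ and $\omega''(1)=\frac m2(p_*-2)$. It is therefore admissible, and the proof of Theorem 2 applies. Theorem 1 gives the lower bound. ∎

## 4 Numerical results

As a check on the algebra, we evaluate (4) and (5) at the values of $v_0$ in Table 5 of Anonymous (2027). Every entry agrees with that table to the digits shown. The proofs do not use these numbers.

| $\epsilon$ | $\delta$ | $v_0$ | $\tau_*$ | $p_*$ | $C$ | $J$ |
|---|---|---|---|---|---|---|
| 0.5 | $10^{-5}$ | 49.446586 | 1.1146 | 1.1518 | 239.60 | 687.73 |
| 0.5 | $10^{-3}$ | 21.253280 | 1.2500 | 1.3676 | 31.76 | 12.12 |
| 1 | $10^{-5}$ | 13.917612 | 1.1019 | 1.1292 | 78.11 | 265.68 |
| 1 | $10^{-3}$ | 6.628859 | 1.2029 | 1.2808 | 13.96 | 12.71 |

## 5 Related work

**Optimal noise under $\ell_2$ sensitivity.** Wei et al. (2026) proved first-order optimality of Gaussian noise using Haar averaging, a radius-dependent threshold and the tangent line of $g$. They also studied the generalized gamma family. Lemmas 1 and 2 are versions of their Lemmas 3.3 and 4.2.

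Theorems 1 and 2 are due to Anonymous (2027), whose proof is the only earlier one we know. We keep three of its ideas: bending the threshold so that the mass follows a line, gluing it to the Gaussian threshold by unimodality, and optimizing a free offset of order $1/M$. The new steps are the exact sixth-order contact at finite $M$, its use for achievability, and the evaluation of the line on Gaussian noise.

**Classical tools.** Dual lower bounds for optimal noise appear in Geng & Viswanath (2016). The monotonicity for balls in Lemma 2 is a simple case of Anderson (1955). Lemma 5 is the familiar margin argument for tests close to the likelihood-ratio test (see Mammen & Tsybakov, 1999). Appendix C expresses the risk of an estimator through its bias function, in the manner of Hodges & Lehmann (1951).

## 6 Discussion and limitations

The table lists the replacements for the main components of Anonymous (2027).

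| Earlier proof | This proof |
|---|---|
| Explicit second-order expansions of gamma ratios, the sphere distribution and the event mass (their Lemmas 3, 4, 8) | Analyticity of (3) and the existence of Stirling's series, with no correction term computed |
| A critical branch with two correction functions (their Lemmas 7, 9) | One quintic polynomial |
| Moment and score bounds, profile expansion and calibration inversion (their Lemmas 11–17, Propositions 1–3) | Lemma 5 |
| Two computations of $J$ and an identity between them | One computation, from four chi-square moments |

The remaining computation is elementary algebra and is written out in Appendix C. As in the earlier proof, the constants $K$ and $M_0$ are not explicit, the privacy pair is fixed as $M$ grows, and Assumption 1 is required.

## 7 Conclusion

The converse and achievability bounds are the two sides of inequality (6). They agree because the likelihood-ratio test of the CGG noise is close to a test that depends on the noise, to the required order, only through its MSE. The same holds for every admissible radial density, so the expansion of the optimal error needs no shape condition.

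# Appendix

## A Reference profiles

Throughout the appendix, $v=v_0(1+x)$.

**The Gaussian profile.** Let $q_\pm=\pm\frac1{2\sqrt v}-\epsilon\sqrt v$. Since $\phi(q_+)=e^\epsilon\phi(q_-)$, we have $g'(v)=-\phi(q_+)/(2v^{3/2})$. Therefore

$$g(v)=\delta-\lambda\int_0^xe^{L},\qquad L(x):=\log\frac{g'(v)}{g'(v_0)}=-\frac32\log(1+x)-\frac{ax}2+\frac{x}{8v_0(1+x)}.$$

By (4),

$$L(x)=-2\alpha x+\nu x^2+(\tfrac14-\nu)x^3+\mathcal O(x^4),\qquad\alpha:=am^2,\quad\nu:=2\alpha-\tfrac a2-\tfrac34. \tag{14}$$

The sign of $g''(v)$ is that of $\epsilon^2v^2+3v-\frac14$, whose positive root is $v_c$. Assumption 1 then gives, with $g(0)=1$,

$$g(v)>\delta-\lambda x\qquad(x\ge-1,\ x\ne0). \tag{15}$$

For $v\ge v_c$ this is strict convexity. On $[0,v_c]$ the difference of the two sides is concave and is positive at both endpoints.

**A misspecified variance.** Let $j(x,y)$ be the hockey-stick mass of $\{z_1\le\frac12-\epsilon v_0(1+y)\}$ under $\mathcal N(0,v\mathbf I_M)$. With $d=y-x$,

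$$j(x,y)=\Phi\Big(q_+-\frac{\epsilon v_0d}{\sqrt v}\Big)-e^\epsilon\Phi\Big(q_--\frac{\epsilon v_0d}{\sqrt v}\Big).$$

Differentiating and using $\phi(q-c)=\phi(q)e^{qc-c^2/2}$ gives

$$\partial_yj=-4\epsilon v\lambda e^{L(x)}\exp\Big\{-ad-\frac{ad^2}{2(1+x)}\Big\}\sinh\frac{\epsilon d}{2(1+x)}.$$

So $j(x,\cdot)$ increases up to its maximum $g(v)$ at $y=x$ and then decreases. Near the origin,

$$\partial_yj=-2a\lambda e^{L(x)}d\,\Big[1-ad+\Big(\frac{a^2-a}2+\frac{\epsilon^2}{24}\Big)d^2+\mathcal O(|x|d^2+|d|^3)\Big].$$

Integrate in $d$ and use $\epsilon^2=4a(a+3-4\alpha)$, which follows from (4). The result is

$$g(v)-j(x,x+d)=a\lambda e^{L(x)}\big[\varphi(d)+\mathcal O(|x|d^4+|d|^5)\big], \tag{16}$$

where

$$\varphi(d)=d^2-\tfrac23ad^3+\theta d^4,\qquad\theta=\tfrac13a^2(1-m^2).$$

Because $j$ is bounded, (16) holds for small $x$ and all real $d$. In particular,

$$j(x,y)=\delta-\lambda x+a\lambda\big[m^2x^2-(y-x)^2\big]+\mathcal O(|x|^3+|y|^3). \tag{17}$$

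## B The supporting line: proof of Lemma 3

For $b\in\mathbb R^6$, let $\pi_b(u)=b_0+b_1u+\dots+b_5u^5$.

**Step 1 (Infinite dimension).** Take $b_0=0$ and expand $j(x,\pi_b(x))$ in $x$. By (17), the coefficient of $x^2$ is $a\lambda[m^2-(1-b_1)^2]$. For $2\le i\le5$, the coefficient of $x^{i+1}$ is $2a\lambda(1-b_1)b_i$ plus a polynomial in $b_1,\dots,b_{i-1}$. Setting $b_1=k$ and solving successively, we obtain $b^\circ$ with

$$j(x,\pi_{b^\circ}(x))=\delta-\lambda x+x^6+\mathcal O(|x|^7).$$

At $b^\circ$, the Jacobian of the coefficients of $x^2,\dots,x^6$ with respect to $b_1,\dots,b_5$ is triangular, with every diagonal entry equal to $2a\lambda m\neq0$. Define $\gamma=b_2^\circ$.

Choose a smooth cutoff $0\le\chi\le1$ that equals 1 near zero. Take its support inside $(-\frac12,\frac12)$ and so small that $j(x,\pi_{b^\circ}(x))>\delta-\lambda x$ there for $x\ne0$. Put

$$Y_b(u)=u+\chi(u)\big(\pi_b(u)-u\big).$$

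The value $Y_{b^\circ}(x)$ lies between $x$ and $\pi_{b^\circ}(x)$. Unimodality of $j(x,\cdot)$ on the support of $\chi$, and (15) elsewhere, give

$$j(x,Y_{b^\circ}(x))>\delta-\lambda x\qquad(x>-1,\ x\ne0). \tag{18}$$

**Step 2 (Finite dimension, small $x$).** By (2), on the sphere $\{X=x\}$ the event $Z+ie_1\in S_{Y_b}$, for $i\in\{0,1\}$, reads

$$t\sqrt v+i\le\tfrac12-\epsilon v_0\Big[1+Y_b\big(x+\tfrac\eta2(1+x)(1-t^2)\big)\Big].$$

Let $(x,b,\eta)$ be near $(0,b^\circ,0)$. At $\eta=0$ the corresponding equation is linear in $t$ with slope $\sqrt v$, and $Y_b=\pi_b$ near zero. The implicit function theorem gives a root $t_i$ that is analytic in $(x,b,\eta)$. On $|t|\le\sqrt M$ the right side has $t$-derivative $\mathcal O(M^{-1/2})$, so the event is exactly $\{t\le t_i\}$. By (3),

$$h_{Y_b}(x)=\frac{1-e^\epsilon}2+\kappa_MF(x,b,\eta),\qquad F=\Big(\int_0^{t_0}-\,e^\epsilon\int_0^{t_1}\Big)\Big(1-\frac{t^2}M\Big)^{(M-3)/2}\frac{dt}{\sqrt{2\pi}}.$$

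For bounded $t$, the integrand extends analytically in $1/M=\eta/(2+\eta)$ to $\eta=0$, where it equals $\phi(t)$. Hence $F$ is analytic near $(0,b^\circ,0)$, and $F(x,b,0)=j(x,\pi_b(x))-\frac{1-e^\epsilon}2$.

By the Jacobian in Step 1 and the implicit function theorem, there are analytic functions $b_1,\dots,b_5$ of $(b_0,\eta)$ for which the coefficients of $x^2,\dots,x^6$ in $F$ are exactly $0,0,0,0,1$. Take $b_0=\beta\eta$ and $Y=Y_b$, and let $\ell$ be the tangent to $h_Y$ at zero. Then $b=b^\circ+\mathcal O(\eta)$, which gives (7). Moreover,

$$h_Y(x)=\ell(x)+\kappa_Mx^6\big(1+\mathcal O(|x|)\big)$$

uniformly in $M$. This proves (6) on a fixed interval $|x|<x_1$.

By Stirling's series, $\kappa_M$ is a quadratic polynomial in $\eta$ up to $\mathcal O(\eta^3)$. The same is therefore true of both coefficients of $\ell$, uniformly for bounded $\beta$. Their constant terms are those of $\delta-\lambda x$.

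**Step 3 (The remaining $x$).** We have $-e^\epsilon\le h_Y\le1$. This gives the upper bound in (6) for $|x|\ge x_1$. It also gives the lower bound beyond a fixed $x_2$, where $\ell<-e^\epsilon$.

Suppose the lower bound fails along a sequence $M\to\infty$, with bounded $\beta$, at points of $[-1,x_2]\setminus(-x_1,x_1)$. Pass to a subsequence along which these points converge to some $x\ne0$. By (2), $Z_1$ converges in law to $\mathcal N(0,v)$, and $Y(u)\to Y_{b^\circ}(x)$ in probability. By Slutsky's theorem the mass tends to $j(x,Y_{b^\circ}(x))$ if $x>-1$. If $x=-1$, the threshold tends to $\frac12$ and the mass tends to $1=g(0)$. The line tends to $\delta-\lambda x$, so we contradict (18) or (15). ∎

## C The crossing point: proof of Lemma 4

By Step 2 of Appendix B, there are numbers $r_1,r_2,\mu$, depending on $\beta$, such that

$$\ell(x)=\delta-\lambda x-a\lambda\big(r_1\eta+\mu\eta x+r_2\eta^2\big)+\mathcal O(\eta^3+\eta^2|x|).$$

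Hence, uniformly for bounded $\beta$,

$$x_M(\beta)=-ar_1\eta-aT\eta^2+\mathcal O(\eta^3),\qquad T:=r_2-ar_1\mu. \tag{19}$$

It remains to identify $\gamma$, $r_1$ and $T$ for each fixed $\beta$. Below, $|x|\le\sqrt\eta$, and $\simeq$ denotes equality up to $\mathcal O(\eta^{5/2})$.

**Step 1 (Apply the test to Gaussian noise).** Let $Z\sim\mathcal N(0,v\mathbf I_M)$. Then $\mathbb EX=x$ and $\mathbb EX^6=\mathcal O(\eta^3)$. Also $u=x+(1+x)\xi$, where $1+\xi\sim\chi^2_{M-1}/(M-1)$ is independent of $Z_1$. We have

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\eta,\qquad\mathbb E\xi^3=2\eta^2,\qquad\mathbb E\xi^4\simeq3\eta^2,$$

and $\mathbb E|\xi|^n=\mathcal O(\eta^{n/2})$ for each $n$. By independence and (8), $\mathbb E\,j(x,Y(u))\simeq\ell(x)$. With $d=Y(u)-x$, equation (16) turns this into

$$\mathbb E\varphi(d)\simeq e^{-L(x)}\Big[\frac1a\int_0^x(1-e^L)+r_1\eta+\mu\eta x+r_2\eta^2\Big]. \tag{20}$$

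**Step 2 (Expand both sides).** For the right side, (14) gives

$$e^{-L}=1+2\alpha x+(2\alpha^2-\nu)x^2+\mathcal O(|x|^3),$$

$$\int_0^x(1-e^L)\simeq\alpha x^2-\frac{2\alpha^2+\nu}3x^3+\Big(\frac{\alpha^3}3+\frac{\alpha\nu}2+\frac\nu4-\frac1{16}\Big)x^4.$$

For the left side, Taylor's formula gives $Y(u)=Y(x)+y_1\xi+y_2\xi^2+y_3\xi^3+\mathcal O(\xi^4)$, where $y_i=(1+x)^iY^{(i)}(x)/i!$. Thus $\mathbb Ed=B+\mathcal O(\eta^2)$, with the bias

$$B(x):=Y(x)-x+\eta y_2=-mx+\beta_0\eta+\gamma x^2+\beta_1\eta x+\beta_3x^3+\mathcal O(\eta^2).$$

Here $\beta_0=\beta+\gamma$, and the constants $\beta_1,\beta_3$ will cancel. Since $(1+x)(1+B')=y_1+\eta(2y_2+3y_3)$,

$$\operatorname{Var}d\simeq\eta y_1^2+\eta^2(4y_1y_2+6y_1y_3+2y_2^2)\simeq\eta(1+x)^2(1+B')^2+2\gamma^2\eta^2.$$

To the same accuracy, the third and fourth central moments of $d$ are $(2k^3+6k^2\gamma)\eta^2$ and $3k^4\eta^2$. Expanding the quartic $\varphi$ about the mean gives

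$$\mathbb E\varphi(d)\simeq\varphi(B)+\eta(1+x)^2(1+B')^2(1-2aB+6\theta B^2)+\eta^2\big(2\gamma^2-\tfrac43ak^3-4ak^2\gamma+3\theta k^4\big),$$

in which

$$(1+x)(1+B')=k+(k+2\gamma)x+\beta_1\eta+(2\gamma+3\beta_3)x^2+\mathcal O(\eta^{3/2}).$$

Since $x/\sqrt\eta$ is arbitrary in $[-1,1]$, the coefficients of $x^i\eta^n$ on the two sides of (20) agree whenever $i+2n\le4$. The coefficient of $\eta$ gives $r_1=k^2$. We need five more.

| Term | Left side of (20) | Right side of (20) |
|---|---|---|
| $x^3$ | $-2m\gamma+\frac23am^3$ | $(4\alpha^2-\nu)/(3a)$ |
| $\eta x$ | $-2m\beta_0+2k(k+2\gamma)+2amk^2$ | $\mu+2\alpha k^2$ |
| $\eta^2$ | $\beta_0^2-2ak^2\beta_0+2k\beta_1+2\gamma^2-\frac43ak^3-4ak^2\gamma+3\theta k^4$ | $r_2$ |
| $\eta x^2$ | $2(\gamma-\alpha)\beta_0-2m\beta_1+6k\beta_3+k^2+8k\gamma+4\gamma^2+4amk(k+2\gamma)+k^2(6\theta m^2-2a\gamma)$ | $2\alpha\mu+(2\alpha^2-\nu)k^2$ |
| $x^4$ | $\gamma^2-2m\beta_3-2\alpha\gamma+\theta m^4$ | $(\alpha^3-\frac76\alpha\nu+\frac14\nu-\frac1{16})/a$ |

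**Step 3 (Solve).** The first two rows give

$$\frac\gamma m=\frac{am(1-2m)}3+\frac\nu{6\alpha},\qquad\mu=-2m\beta_0+2k(k+2\gamma+amk^2). \tag{21}$$

By (4) and (14), the first identity is $\gamma=-\frac m4(p_*+2-4m)$, as claimed.

Put $s=k/m$, and add the last three rows with weights $1$, $s$, $3s^2$. The unknowns $\beta_1$ and $\beta_3$ cancel. Using $k+m=1$, we obtain

$$\begin{aligned}&\beta_0^2+2(s\gamma-ak)\beta_0+(2+4s+3s^2)\gamma^2+k^2\Big[(8-2a)\frac\gamma m+\frac83ak+s+3\theta\Big]\\&\qquad=T+ak(1+m)\mu+k^2\Big[2a^2km^3+3a^2m^4-\nu\Big(s+\frac72-\frac3{4\alpha}\Big)-\frac3{16\alpha}\Big].\end{aligned}$$

Insert $\mu$ from (21) and complete the square in $\beta_0$. With $\zeta=m^2+m-1$,

$$T=(\beta_0+s\gamma+ak\zeta)^2+\frac{2\gamma^2}{m^2}+k^2\Xi,$$

where

$$\begin{aligned}\Xi={}&\frac\gamma m\big[8-6am(1+m)\big]+a^2\big[1-m^2-\zeta^2-2mk-3m^4\big]\\&+\frac83ak-2a(1-m^2)+s+\nu\Big(s+\frac72-\frac3{4\alpha}\Big)+\frac3{16\alpha}.\end{aligned}$$

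The second square bracket equals $2m^2(1+m)(1-2m)$, so the terms in $a^2$ cancel when we insert $\gamma/m$ from (21). What remains is

$$\begin{aligned}\Xi&=\frac{2a}3-\frac{10\alpha}3+s+\nu\Big(\frac32+\frac7{12\alpha}\Big)+\frac3{16\alpha}\\&=-\frac a{12}-\frac\alpha3-\frac{23}{24}+\frac1m-\frac7{24m^2}-\frac1{4\alpha}.\end{aligned}$$

Thus $-1-2\Xi$ is the square bracket in (5). Also $C=2av_0k^2$ and $8\gamma^2/m^2=\frac12(p_*+2-2\tau_*)^2$.

Finally, set $\beta_*=-(1+s)\gamma-ak\zeta$, and substitute $\eta=2/M+2/M^2+\mathcal O(M^{-3})$ in (19). This gives

$$Mv_0\,x_M(\beta)=-C+\frac1M\Big[C(-1-2\Xi)-\frac{8av_0\gamma^2}{m^2}-4av_0(\beta-\beta_*)^2\Big]+\mathcal O(M^{-2}).$$

The first two terms in the bracket sum to $J$, which proves (9). ∎

## D The achievability estimate: proof of Lemma 5

**Step 1 (Moments).** Let $W=\|Z\|_2^2/(Mw)$, so that $1+X=wW/v_0$. By (11), $\log W$ has density proportional to $e^{-M\psi(y)}$, where

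$$\psi(y)=\frac12\int_0^y\big(\omega(e^r)-1\big)\,dr.$$

The function $\psi$ is convex, does not depend on $M$ or $w$, and equals $\frac m4y^2+\mathcal O(|y|^3)$ near zero. Hence $\psi(y)\ge c\min(y^2,|y|)$ for some $c>0$. Laplace's method gives $\mathbb E(W-1)^6=\mathcal O(M^{-3})$ and $\mathbb EW=1+\mathcal O(M^{-1})$. In the mean, the term of order $M^{-1/2}$ vanishes because its integrand is odd. Together with (2), this proves (12) and shows that $\mathbb EZ_1^6=\mathcal O(1)$.

Let $G=\{|u|\le\frac12,\ |z_1|\le\sqrt M\}$. By Markov's inequality, each of $Z$ and $Z+e_1$ falls outside $G$ with probability $\mathcal O(\eta^3)$.

**Step 2 (The likelihood-ratio test).** The privacy loss is

$$\Lambda(z)=\log\frac{f_w(z)}{f_w(z-e_1)}=\frac{\frac12-z_1}{w}\int_0^1\Psi'\Big(\frac{(M-1)v_0(1+u)+(1-r)z_1^2+r(z_1-1)^2}{Mw}\Big)\,dr.$$

On $G$ the argument of $\Psi'$ stays in a fixed compact subset of $(0,\infty)$, so the integral lies between two positive constants. For a large constant $R$, it follows that on $G$ we have $\Lambda>\epsilon$ when $z_1\le-R$ and $\Lambda<\epsilon$ when $z_1\ge R$.

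For $|z_1|\le R$, the loss is a smooth function of $(z_1,u,w,\eta)$. At $(w,\eta)=(v_0,0)$ it equals $(\frac12-z_1)\Psi'(1+u)/v_0$. For nearby $(w,\eta)$, its $z_1$-derivative is therefore bounded between two negative constants. So $\Lambda=\epsilon$ has a unique root, which is smooth in $(u,w,\eta)$. Write that root as $\frac12-\epsilon v_0(1+Y^*)$. Then

$$1+Y^*(u,v_0,0)=\frac1{\Psi'(1+u)}=\frac{1+u}{\omega(1+u)}.$$

**Step 3 (Comparison).** The event $\{\Lambda\ge\epsilon\}$ attains $D(w)$, so

$$D(w)-H_Z(Y)=\int_{S_Y\triangle\{\Lambda\ge\epsilon\}}\big|f_w(z)-e^\epsilon f_w(z-e_1)\big|\,dz.$$

By Step 1, the part outside $G$ is $\mathcal O(\eta^3)$.

Inside $G$, fix $z_2,\dots,z_M$. The symmetric difference is an interval of $z_1$ of length $\epsilon v_0|Y-Y^*|$, which lies in $[-R,R]$ after enlarging $R$. On that interval the integrand is $f_w|1-e^{\epsilon-\Lambda}|=f_w\cdot\mathcal O(|Y-Y^*|)$. The conditional density of $Z_1$ is bounded on $[-R,R]$, because $\partial_{z_1}\log f_w$ is bounded there. The conditional contribution is thus $\mathcal O((Y-Y^*)^2)$. Averaging over the other coordinates gives (13). ∎

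## E Matching the original constants

This appendix only translates notation. Write $\tau=\tau_*$ and $\sigma=1/(4v_0)$. Anonymous (2027) defines $\tau^2=-2g''(v_0)/(\epsilon^2g'(v_0))$, which agrees with (4) by (14), and uses the same $C$. Their other constants are

$$p_*=-\frac{c_1}{av_0},\qquad J=\min_p\Big\{c_0+c_1p+\frac{av_0}2p^2\Big\}.$$

In our variables, their equations (59) and (60) read

$$\frac{3\tau^2c_1}{v_0}=a^2(2\tau^3-3\tau^2+1)-3a(2\tau^3-\tau^2)+a\sigma(3\tau^2-2)+\sigma^2-4\sigma-3,$$

$$\begin{aligned}-\frac{24\tau^2c_0}{v_0}={}&a^2(24\tau^4-48\tau^3+20\tau^2)-a(72\tau^4-144\tau^3+249\tau^2-276\tau+84)\\&+a\sigma(48\tau^3-50\tau^2-24\tau+24)-(3\tau^2-108\tau+108)\\&-\sigma(\tau^2+108\tau-108)-\sigma^2(2\tau^2-24\tau+24).\end{aligned}$$

Substituting $\sigma=3+a(1-\tau^2)$ gives

$$-\frac{3\tau^2c_1}{v_0}=2a^2\tau^3(\tau-1)+a(6\tau^3-10\tau^2+4)+6,$$

$$\frac{c_0}{v_0}=\frac{a^2(\tau^4+12\tau^3-27\tau^2+12\tau+4)}{12}+\frac{a(59\tau^4-252\tau^3+376\tau^2-240\tau+48)}{24\tau^2}+1.$$

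The first identity is the formula for $p_*$ in (4). At $p=2\tau-2$, their quadratic takes the value

$$v_0(\tau-2)^2\Big[\frac{a^2(1+\tau^2)}{12}+\frac{a(11\tau^2-48\tau+28)}{24\tau^2}+\frac1{\tau^2}\Big],$$

which is the first term of $J$ in (5). Its minimum is smaller by $\frac{av_0}2(p_*+2-2\tau)^2$, which is the second term.
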